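# The Price of Dropping Loss Weights: A Sharp Batch-Size Threshold for Data Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain loss weights can improve multi-domain training, but a data schedule with a well-chosen learning rate might recover the same gain. We ask what this substitution costs for mini-batch SGD on noiseless Gaussian linear regression. Fix positive weights with mixture average one, and let $W$ be the reciprocal of the smallest. A reweighted run with batch size $B$ and predetermined learning rates is always matched in expected loss by an unweighted run with batch size $WB$, up to rounding. We prove that this factor is sharp for every rational mixture and every weight vector. For each $c<W$, there are instances that reweighting solves in $T$ steps, using a designed sequence of long and short steps, while every adaptive data schedule with batch size $cB$ needs $T^{1+\delta}$ steps to halve any domain loss. Against predetermined schedules with unrestricted batch sizes, the largest sample saving is $W^{1-o(1)}$ as $W\to\infty$. These separations rely on overlap. For two domains with orthogonal supports, reweighting saves no samples, and its largest step saving is a factor of two.

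## 1 Introduction

Multi-domain training offers two ways to emphasize a domain: sample it more often, or multiply its loss by a larger weight. Li et al. (2026) report that loss weights outperform stage schedules in language model pretraining. They support this finding with a result for Gaussian linear regression on two domains with orthogonal supports: no other stationary mixture with a shared constant learning rate matches both losses of an optimally reweighted run.

That result does not say how large the advantage can be. It also does not cover data *schedules*, which may change the mixture and the learning rate at every step. A schedule can imitate weights by alternating between domains at different rates, so one might expect it to lose at most a constant factor.

We show that this expectation is correct for orthogonal domains and false for overlapping ones. We keep the Gaussian model, drop the orthogonality assumption, and compare fixed weights with arbitrary schedules. The governing quantity is $W=1/\min_j w_j$, where the weights have mixture average one. We make three contributions.

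- **We bound the value of reweighting.** A batch larger by the factor $W$ replaces fixed weights on every instance. For two orthogonal domains, twice as many steps also suffice, and the factor two is optimal (Section 2).
- **We prove that the factor $W$ is sharp.** Below it, even an adaptive schedule that knows the target parameter can need polynomially more steps. In particular, any nonuniform weights give a polynomial speedup at equal batch size on some instances, under a suitable learning-rate sequence (Section 3.1).
- **We determine the largest sample saving up to $W^{o(1)}$.** Against predetermined schedules with arbitrary batch sizes, it lies between $W^{1-O(1/\log\log W)}$ and $W$ (Section 3.3).

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 A Larger Batch Replaces Loss Weights

### 2.1 Setup

There are $k\ge2$ domains. Domain $j$ draws $x\sim\mathcal N(0,A_j)$ with label $x^\top\theta^\star$. In terms of the error $e=\theta-\theta^\star$, its loss is $f_j(e)=\frac12e^\top A_je$. An *instance* consists of $A_1,\dots,A_k$ and an initial error $e_0$. A step draws $n_j$ fresh samples from each domain $j$ and sets

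$$
e^+=e-\sum_{j=1}^k\gamma_j\sum_{i=1}^{n_j}x_{ji}x_{ji}^\top e. \tag{1}
$$

Fix a mixture $p$ with positive rational entries and weights $w_j>0$ with $\sum_jp_jw_j=1$. Put $W=1/\min_jw_j$. We compare two kinds of training.

- A **reweighted run** with batch size $B$ uses $n_j=Bp_j\in\mathbb N$ and $\gamma_j=\eta_tw_j/B$. The learning rates $\eta_t\ge0$ are fixed in advance.
- A **data schedule** chooses at each step any counts $n_j\ge0$ and one shared rate $\gamma_1=\dots=\gamma_k=\gamma\ge0$. It has batch size $B'$ if $\sum_jn_j\le B'$ at every step.

A schedule may know the instance and $\theta^\star$. It is *predetermined* if its choices, which may be random, are independent of the samples. It is *adaptive* if they may also depend on all samples from earlier steps.

### 2.2 A Ceiling for Every Instance

**Proposition 1 (A batch $W$ times larger suffices).** *For every instance and every reweighted run, some predetermined data schedule has no larger expected loss, in every domain and after every step. It uses $WB$ samples per step in expectation and always fewer than $WB+k$.*

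The schedule samples domain $j$ in proportion to $p_jw_j$; the proof is in Appendix B.1. For scale, Li et al. report a weight ratio near $2.3$ on a $7{:}1$ mixture, which gives $W\approx1.16$. The simulation needs more data from the upweighted domains, so it does not remove the value of reweighting when those data are scarce.

### 2.3 Orthogonal Domains Cap the Gain at Two

**Proposition 2 (The exact gain in the orthogonal model).** *Let $k=2$ and $A_1A_2=0$. The final iterate of any $T$-step reweighted run is reproduced in law by a two-stage data schedule with $2T$ steps, batch size $B$, and the same number of samples from each domain.*

*Conversely, for every $\varepsilon>0$ there are an orthogonal instance, a mixture, weights and a batch size $B$ with the following property. For every $T$, an adaptive schedule with batch size $B$ needs at least $(2-\varepsilon)T$ steps to match both expected losses of some $T$-step reweighted run.*

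The proof is in Appendix B.2. In the model of Li et al., the separation from data schedules therefore cannot exceed a factor of two.

## 3 Overlapping Domains Make the Ceiling Sharp

### 3.1 Below the Threshold, Schedules Are Polynomially Slower

**Theorem 1 (Sharp batch-size threshold).** *Fix $k\ge2$, $p$, $w$, a number $0<c<W$, and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for every sufficiently large $T$, some instance with diagonal positive definite covariances and some batch size $B$ satisfy both of the following.*

1. *A reweighted run with batch size $B$ and at most $T$ steps ends with $\mathbb E f_j\le\varepsilon f_j(e_0)$ for every $j$.*
2. *For every adaptive data schedule with batch size $cB$, with probability at least $1-\varepsilon$,*
$$
f_j(e_t)\ge\tfrac12f_j(e_0)\qquad\text{for all } j\text{ and all } t\le T^{1+\delta}.
$$

The proof occupies Appendices B.3–B.6. Together with Proposition 1, it locates an abrupt change in the worst case. At batch size $WB+k$, a schedule needs no extra steps. At any fixed fraction below $WB$, no constant multiple of the steps is enough.

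### 3.2 Why No Schedule Can Catch Up

We first give the idea informally. The weighted Hessian has eigenvalues $1,R^{-1},\dots,R^{-L}$, and we call its eigenspaces *levels*. Each domain perturbs these eigenvalues slightly, and the perturbations cancel in the weighted combination.

A step of size $R^m$ reduces level $m$ to a noise floor $\rho$ and multiplies the loss on level $m-i$ by about $R^{2i}$. Suppose each level is visited $z$ times as often as the next flatter one. Contraction then offsets amplification when

$$
\log\frac1\rho=\sum_{i\ge1}z^{-i}\,2i\log R=\frac{2z}{(z-1)^2}\log R.
$$

We choose $B$ so that reweighting has $\rho$ just below $R^{-4}$, which corresponds to $z=2$.

A schedule now has two options. If it preserves the cancellation, it must undersample the lowest-weight domain, and its noise floor rises above $R^{-4}$. If it breaks the cancellation, each level splits into several eigenvalues that one step cannot remove together. Either choice forces $z>2$, and the excess compounds over $L$ levels.

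### 3.3 Scaling the Weight Ratio

A schedule could also reserve large batches for a few important steps. The next result allows this and counts only the total number of samples. It also shows that the exponent in Theorem 1 is unbounded as $W$ grows.

**Theorem 2 (Large weight ratios).** *Let $k=2$, $p=(\frac12,\frac12)$ and $w=(1/W,\,2-1/W)$, with $W$ sufficiently large.*

1. *On some instance, a reweighted run reduces both expected losses by a factor of $100$, and every predetermined data schedule that halves either expected loss uses at least $W^{1-C/\log\log W}$ times as many samples in expectation. The schedule's batch sizes are unrestricted, and $C$ is an absolute constant.*
2. *Theorem 1 holds with $c=\sqrt W$, $\varepsilon=1/100$ and $1+\delta=\frac13\log\log W$.*

The proof is in Appendix B.7. By Proposition 1, the ratio in part 1 can never exceed $W$.

## 4 Conclusion

For SGD on noiseless Gaussian regression, the worst-case price of dropping fixed loss weights is exactly the batch-size factor $W$. A schedule with a smaller factor can be polynomially slower, although on two orthogonal domains it loses at most a factor of two in steps.

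The separating instances are ill-conditioned, and the reweighted runs use long steps that temporarily increase the loss. The results therefore describe the limits of the model and do not predict gains for language models. They do not cover weights computed from observed losses, as in the LARE rule of Li et al., or preconditioned optimizers. Whether the factor $W^{o(1)}$ in the sample bound is necessary remains open.

## Appendix A: Related Work

**Sampling weights and loss weights.** The closest result is Proposition 1 of Li et al. (2026), whose model we extend. Needell et al. (2013) and Salmani et al. (2025) choose sampling frequencies separately from objective weights to improve convergence or reduce gradient variance. An et al. (2020) explain through stability and diffusion approximations why resampling can outperform reweighting. Our Proposition 1 is the standard conversion of weights into frequencies, with an added rounding argument. The main new statement is that no schedule improves its factor.

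**Data schedules.** Wen et al. (2026) optimize data schedules under given learning-rate schedules in a quadratic diffusion model. Wu et al. (2026) derive minimax and ridge risks for mixed data. These works address different questions from the cost of simulating loss weights.

**Long steps and batch size.** With constant learning rates, mini-batch speedups are roughly linear and then saturate (Jain et al., 2016; Ma et al., 2017). Our separation works outside that regime. We take the recursive interleaving of long and short steps from Kelner et al. (2021). Related fractal orderings appear in Agarwal et al. (2021), and arXiv:2612.50733 optimizes batch allocations along a fixed order of long steps. The stochastic guarantee of Kelner et al. requires a batch size that grows with the number of steps. A sharp threshold needs a noise tolerance independent of the number of levels, with the right leading constant, which Lemma 1 supplies. Our lower bound averages logarithms over the spectrum, in the spirit of their potential-theoretic bound, and also accounts for sampling noise and mixture choice.

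## Appendix B: Theory

All logarithms are natural. For $x\sim\mathcal N(0,A)$, Isserlis' theorem gives $\mathbb E[xx^\top\Sigma xx^\top]=2A\Sigma A+\operatorname{tr}(A\Sigma)A$. Hence a step (1) with deterministic counts and rates maps $\Sigma=\mathbb E[ee^\top]$ to

$$
\Sigma^+=(I-\bar A)\Sigma(I-\bar A)+\sum_jn_j\gamma_j^2\bigl(A_j\Sigma A_j+\operatorname{tr}(A_j\Sigma)A_j\bigr),\qquad \bar A=\sum_jn_j\gamma_jA_j. \tag{2}
$$

This map preserves the positive semidefinite order.

### B.1 Proof of Proposition 1

Put $n_j=Bp_j$ and $\kappa_j=Ww_j\ge1$. At each step, independently round each $\kappa_jn_j$ to an adjacent integer $n_j'$ with mean $\kappa_jn_j$. Use the shared rate $\gamma=\eta_t/(WB)=\gamma_j/\kappa_j$. The sample counts are as claimed because $\sum_j\kappa_jn_j=WB$.

The mean update $\bar A$ is unchanged. In (2), the coefficient of $\operatorname{tr}(A_j\Sigma)A_j$ becomes $\gamma^2\mathbb En_j'$, and that of $A_j\Sigma A_j$ becomes $\gamma^2(\mathbb En'_j+\operatorname{Var}n_j')$. The variance is at most the fractional part of $\kappa_jn_j$, which is at most $(\kappa_j-1)n_j$. Both coefficients are therefore at most

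$$
\gamma^2(2\kappa_j-1)n_j\le\gamma^2\kappa_j^2n_j=\gamma_j^2n_j.
$$

By induction, the schedule's second moment is at most that of the reweighted run in the positive semidefinite order. Taking traces against $A_j$ finishes the proof. ∎

### B.2 Proof of Proposition 2

An update from domain $j$ reads and changes only the component of $e$ in the range of $A_j$. Running all $T$ updates of domain 1 and then all $T$ updates of domain 2, each at its original rate, gives the same final iterate.

For the converse, take $B$ even, $p=(\frac12,\frac12)$, $e_0=(1,1)$, $A_1=\operatorname{diag}(\lambda_1,0)$ and $A_2=\operatorname{diag}(0,\lambda_2)$, with $\lambda_1=4B$ and $\lambda_2=1$. Choose $w_j\propto1/\lambda_j$ and the learning rate for which $\gamma_j\lambda_jB/2=1$. After $T$ steps, each coordinate has second moment $(4/B)^T$.

Given the past, a step of a schedule multiplies the absolute product of the two coordinates by a factor with mean $a_1a_2$, where $a_j=\mathbb E|1-\gamma\lambda_j\chi^2_{n_j}|$. We claim that $a_j\ge1/(11\sqrt B)$. If $\gamma\lambda_jn_j\le\frac12$, Jensen's inequality gives $a_j\ge\frac12$. Otherwise,

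$$
a_j\ge\tfrac12\gamma\lambda_j\,\mathbb E|\chi^2_{n_j}-n_j|\ge\frac{\sqrt{2n_j/15}}{4n_j}\ge\frac1{11\sqrt B}.
$$

The middle step uses Hölder's inequality and the fact that a chi-square variable has kurtosis at most $15$.

If $\gamma B\le\frac12$, then $a_2\ge\frac12$. Otherwise $\gamma\lambda_1>2$, so $a_1\ge|1-\gamma\lambda_1n_1|\ge1$. In both cases $a_1a_2\ge1/(22\sqrt B)$. By Cauchy–Schwarz, matching both losses in $T'$ steps requires $(22\sqrt B)^{-T'}\le(4/B)^T$. For large $B$, this forces $T'\ge(2-\varepsilon)T$. ∎

### B.3 The Multiscale Instances

Choose $R>1$, positive integers $L,S,D$, and $\sigma\in(0,\frac1{10}]$. Choose also a positive probability vector $\alpha\in\mathbb R^k$ and numbers $g_{js}\in[-1,1]$ with $\sum_j\alpha_jg_{js}=0$ for $s=1,\dots,S$.

The parameter space consists of $D$-dimensional blocks $(l,s)$, with $0\le l\le L$ and $1\le s\le S$. Level $l$ is the sum of the blocks $(l,s)$ and has dimension $N=SD$. On block $(l,s)$, set

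$$
A_j=\frac{\alpha_j}{p_jw_j}(1+\sigma g_{js})R^{-l}I.
$$

Then $H=\sum_jp_jw_jA_j$ equals $R^{-l}I$ on level $l$. Write $U(e)=e^\top He$. Since $(1+\sigma)/(1-\sigma)\le\frac54$,

$$
\frac45\,\frac{U(e)}{U(e_0)}\le\frac{f_j(e)}{f_j(e_0)}\le\frac54\,\frac{U(e)}{U(e_0)}. \tag{3}
$$

Put $J=\sum_j\alpha_j^2/p_j$ and $\rho=(1-\sigma)R^{-4}$. Let $B$ be the smallest positive integer such that every $Bp_j$ is an integer and $(1+\sigma)^2(N+1)J/B\le\rho$. We always take $D$ large enough that

$$
N/B\ge(1-\sigma)^4R^{-4}/J. \tag{4}
$$

This requirement on $D$ does not depend on $L$.

### B.4 A Fast Reweighted Run

**Lemma 1.** *Let $R$ be sufficiently large in terms of $\sigma$, and put $z_0=2+R^{-1/5}$. For every $L$, some reweighted run with at most $4z_0^L$ steps ends with $\mathbb EU\le R^{-3}U(e_0)$ for every $e_0$.*

*Proof.* Put $q=R^2$, and let $u_l$ be the expected contribution of level $l$ to $U$. All covariances are diagonal and $A_j\preceq(1+\sigma)\alpha_jH/(p_jw_j)$. By (2) and the choice of $B$, the level losses after a step of rate $\eta$ are bounded by

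$$
u_l^+=(1-\eta R^{-l})^2u_l+\rho\,\eta^2q^{-l}\sum_{l'}u_{l'}. \tag{5}
$$

This linear map has nonnegative coefficients, so it suffices to analyze (5) itself. For $u\ge0$ and $-1\le m\le L$, define

$$
X_m(u)=\max_{0\le l\le m}q^{l-m}u_l,\qquad Y_m(u)=\sum_{l>m}u_l,\qquad Z_m=X_m+Y_m,
$$

with $X_{-1}=0$. Note that $Z_m(u)\le\sum_lu_l$.

Call a sequence of rates an *$(m,a)$-routine* if, for every input $u\ge0$ and with $Z=Z_m(u)$, its output satisfies

$$
\begin{aligned}
&\max_{l\le m}u_l^+\le(1+a/R)\rho Z,\qquad \sum_{l\le m}u_l^+\le a\rho Z,\\
&u_l^+\le(1-R^{m-l})u_l+a\rho q^{m-l}Z\quad(l>m).
\end{aligned} \tag{6}
$$

The single rate $1/R$ is a $(-1,1)$-routine, which we call $F_{-1}$. We build further routines in two ways. Doubling is cheap but increases $a$. An occasional warmup and cooldown resets $a$ to one.

**Doubling.** Let $F$ be an $(m-1,a)$-routine with $1\le a\le R^{1/4}$. We show that the concatenation $(F,R^m,F)$ is an $(m,a+4)$-routine.

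Let $X,Y,Z$ be the values of $X_m,Y_m,Z_m$ at the input $u$. Then $Z_{m-1}(u)\le qX+Z$. For large $R$ we have $(1+a/R)\rho\le q^{-2}$, so the state $u'$ after the first $F$ satisfies

$$
u_l'\le q^{-2}(qX+Z)\ \ (l<m),\qquad u'_l\le u_l+(a+1)\rho q^{m-l}Z\ \ (l\ge m).
$$

Its total is at most $a\rho(q+1)Z+Z+2(a+1)\rho Z\le(1+1/R)Z$. By (5), the state $u''$ after the rate $R^m$ satisfies

$$
\begin{aligned}
&X_{m-1}(u'')\le X+3Z/q,\qquad u_m''\le(1+1/R)\rho Z,\\
&u_l''\le(1-R^{m-l})u_l+(a+3)\rho q^{m-l}Z\quad(l>m).
\end{aligned}
$$

Hence $Z_{m-1}(u'')\le(1+4/q)Z$. After the second $F$, the levels below $m$ have maximum at most $(1+(a+1)/R)\rho Z$ and sum at most $(a+1)\rho Z$. Level $m$ is at most $(1+2/R)\rho Z$, and each level $l>m$ gains at most $\rho q^{m-l}Z$. This gives (6) with parameter $a+4$.

**Cooldown.** Suppose $F_j$ is a $(j,R^{1/4})$-routine for each $-1\le j<m$. Put $M=\lceil R^{3/2}\rceil$. Let $P$ consist of phases $i=1,\dots,m+1$, where phase $i$ calls $F_{m-i}$ exactly $Mi^2$ times. With $V=Z_{m-1}(u)$, we claim that its output satisfies

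$$
\sum_{l\le m}u_l^+\le\tfrac14\rho V,\qquad u_l^+\le(1-R^{m-l})u_l+\tfrac14\rho q^{m-l}V\quad(l>m). \tag{7}
$$

We show by induction over the calls that each call to an $F_j$ has input with $Z_j\le2V$. This holds for the first call. Put $\beta=2R^{1/4}\rho V$. By (6), the output of such a call is bounded by the result of the following operations:

- Delete the old mass on levels at most $j$, and multiply level $j+t$ by $1-R^{-t}$ for $t\ge1$.
- Add new mass of total at most $\beta$ on levels at most $j$, and add $\beta q^{-t}$ on level $j+t$.

Consider the mass added during phase $i$, where $j=m-i$. After any call in that phase, it totals at most $\beta$ on levels at most $j$. By a geometric sum, it is at most $\beta R^{-t}$ on level $j+t$. Its total is thus at most $2\beta$. Once phase $i+1$ is complete, what remains of it is at most

$$
\beta\sum_{t\ge0}R^{-t}\exp\bigl(-M(i+1)^2R^{-t-1}\bigr)\le\frac{4\beta R}{M(i+1)^2}.
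$$

Here we used $ye^{-y}\le\min(y,1/y)$, whose sum along a geometric progression of ratio at least $2$ is at most $4$. These remainders sum over $i$ to at most $4\beta R^{-1/2}$.

The original mass surviving the first call is at most $V$. The current and previous phases contribute at most $4\beta$. The total after any call is therefore at most $V+4\beta+4\beta R^{-1/2}\le2V$, which closes the induction.

The last phase has $j=-1$, so it leaves added mass at most $2\beta/R$. The original mass on level $m$ has shrunk by a factor $e^{-M/R}$ or smaller. Levels at most $m$ thus hold at most $Ve^{-\sqrt R}+6\beta R^{-1/2}\le\frac14\rho V$.

On a level $l>m$, the original mass is multiplied by at most $(1-R^{m-1-l})^M\le1-R^{m-l}$. The added mass is at most $\sum_iMi^2\beta q^{m-i-l}\le\frac14\rho q^{m-l}V$. This proves (7).

**Warmup.** Let $\widetilde P$ be $P$ in reverse order, and identify both sequences with their matrices under (5). Each one-step matrix becomes symmetric when multiplied on the left by $\operatorname{diag}(q^l)$. Hence $\widetilde P_{ll'}=q^{l'-l}P_{l'l}$.

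Apply (7) to the $l$-th unit vector, for which $V\le1$. This gives $\sum_{l'\le m}P_{l'l}\le\rho/4$, and $P_{l'l}\le\mathbf 1[l=l']+\frac14\rho q^{m-l'}$ for $l'>m$. With $Z=Z_m(u)$, it follows that

$$
(\widetilde Pu)_l\le\mathbf 1[l>m]\,u_l+\tfrac14\rho q^{m-l}Z.
$$

In particular $Z_{m-1}(\widetilde Pu)\le2Z$. A further application of (7) shows that $(\widetilde P,P)$ is an $(m,1)$-routine.

**Assembly.** Put $K=\lfloor R^{1/4}/5\rfloor$. For $m=0,\dots,L$, let $F_m=(\widetilde P,P)$ if $m$ is a positive multiple of $K$, and let $F_m=(F_{m-1},R^m,F_{m-1})$ otherwise. The parameter $a$ never exceeds $1+4K\le R^{1/4}$. Thus $F_L$ multiplies the total loss by at most $R^{1/4}\rho\le R^{-3}$.

Let $\tau_m$ be one plus the length of $F_m$. We always have $\tau_m\ge2\tau_{m-1}$, with equality for doubling. At a reset,

$$
\tau_m\le2M\sum_{i=1}^{m+1}i^2\tau_{m-i}\le24M\tau_{m-1}.
$$

Therefore $\tau_L\le4\cdot2^L(12M)^{L/K}\le4z_0^L$ for large $R$. ∎

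### B.5 A Potential for All Data Schedules

Consider a step of a data schedule with rate $\gamma>0$ and $n=\sum_jn_j>0$ samples. Define its size and its domain shares by

$$
h=\gamma\sum_j\frac{n_j\alpha_j}{p_jw_j},\qquad \phi_j=\frac{\gamma n_j\alpha_j}{hp_jw_j}.
$$

The shares sum to one. Put

$$
r_l=hR^{-l},\qquad \mu_s=1+\sigma\sum_j\phi_jg_{js},\qquad \nu=(1-\sigma)^2N\sum_{j:\,n_j>0}\frac{\phi_j^2}{n_j}.
$$

Then $|\mu_s-1|\le\sigma$, and Cauchy–Schwarz gives $\nu\ge(1-\sigma)^2N/n$. For a parameter $z\ge2$, define the *gain* $\Gamma$ of the step by

$$
G(r)=\max\Bigl\{\nu r^2,\ \prod_{s=1}^S\bigl[(1-r\mu_s)^2+\nu r^2/S\bigr]^{1/S}\Bigr\},\qquad
\Gamma=\max\Bigl\{0,\,-\sum_{l=0}^Lz^l\log G(r_l)\Bigr\}.
$$

A step with $\gamma n=0$ has gain zero. Choose $e_0$ so that $U(e_0)=1$ and block $(l,s)$ contributes a share $\pi_{ls}\propto z^l$ of it.

**Lemma 2.**

1. *A deterministic predetermined schedule with gains $\Gamma_1,\Gamma_2,\dots$ satisfies $\mathbb EU(e_t)\ge\exp(-z^{-L}\sum_{i\le t}\Gamma_i)$.*
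2. *Let $D$ be sufficiently large in terms of $k,L,S,\varepsilon$ and a horizon $T'$. Suppose every step with at most $B'$ samples has gain at most $\bar\Gamma$, and $T'\bar\Gamma\le z^L/3$. Then every adaptive schedule with batch size $B'$ has, with probability at least $1-\varepsilon$, $f_j(e_t)\ge\frac12f_j(e_0)$ for all $j$ and all $t\le T'$.*

*Proof.* For a block $b=(l,s)$, let $\lambda_{jb}$ be the eigenvalue of $A_j$ on it, and let $v_b=\|e_b\|^2$. Put $\omega_b^2=\gamma^2\sum_jn_j\lambda_{jb}\,e^\top A_je$. Keeping only level $l$ in $e^\top A_je$ gives

$$
(1-r_l\mu_s)^2v_b+D\omega_b^2\ \ge\ \Phi(v)_b:=(1-r_l\mu_s)^2v_{ls}+\frac{\nu r_l^2}{S}\sum_{s'}v_{ls'}. \tag{8}
$$

The map $\Phi$ multiplies the geometric mean of $(v_{ls})_s$ by at least $G(r_l)$. The first term of $G$ follows from the AM–GM inequality, and the second from keeping only $s'=s$.

For part 1, (2) and (8) show that the expected squared block norms satisfy $v^+\ge\Phi(v)$. Weighted AM–GM then gives

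$$
\sum_b\pi_b\frac{v_{b,t}}{v_{b,0}}\ge\prod_b\Bigl(\frac{v_{b,t}}{v_{b,0}}\Bigr)^{\pi_b}\ge\exp\Bigl(-z^{-L}\sum_{i\le t}\Gamma_i\Bigr). \tag{9}
$$

The left side is $\mathbb EU(e_t)$.

For part 2 we need a pathwise version. Condition on the past and fix a block $b$. Below, $o(1)$ refers to $D\to\infty$ and is uniform in the state and the step.

Suppose first that every nonzero $n_j$ is at least $\sqrt D$. The component of $e_b^+$ along $e_b$ has mean $(1-r_l\mu_s)\|e_b\|$ and variance at most $2\omega_b^2$. (If $e_b=0$, use any direction.) The sample coordinates in the other $D-1$ directions of the block are independent of the residuals $x_{ji}^\top e$. Given the residuals, the remaining part of $e_b^+$ is therefore $\mathcal N(0,\hat\omega^2I_{D-1})$, where

$$
\hat\omega^2=\gamma^2\sum_j\lambda_{jb}\sum_{i\le n_j}(x_{ji}^\top e)^2.
$$

Each nonempty inner sum is a scaled chi-square variable with at least $\sqrt D$ degrees of freedom. By Chebyshev's inequality, with probability $1-o(1)$ the remaining part has norm $(1+o(1))\sqrt D\,\omega_b$, and the first component is within $D^{1/4}\omega_b$ of its mean. On this event, (8) gives $v_b^+\ge(1-o(1))\Phi(v)_b$.

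For a general step, let $\tilde e_b$ be the result of the *reduced step*, which omits the domains with $n_j<\sqrt D$. The omitted samples move the block within a rotation-invariant random subspace that is independent of $\tilde e_b$ and has dimension at most $k\sqrt D$. The squared projection of $\tilde e_b$ on this subspace has conditional mean at most $kD^{-1/2}\|\tilde e_b\|^2$. By Markov's inequality, $\|e_b^+\|^2\ge(1-o(1))\|\tilde e_b\|^2$ with probability $1-o(1)$. The reduced step also has gain at most $\bar\Gamma$.

Take a union bound over all blocks and $T'$ steps, and apply (9) pathwise. For large $D$, with probability at least $1-\varepsilon$, we obtain $U(e_t)\ge0.9\,e^{-1/3}>\frac58$ for all $t\le T'$. Now apply (3). ∎

We will also use the following bound, valid for large $R$:

$$
\log G(r)\ge2\log(1-1.1r)\ge-5r\qquad(0<r\le R^{-1/2}). \tag{10}
$$

### B.6 Proof of Theorem 1

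**Parameters.** Relabel the domains so that $w_1=1/W$. As $\alpha_1\to1$, the quantity

$$
\Lambda=\frac{\alpha_1^2}{c\,p_1w_1J}
$$

tends to $W/c>1$. Fix $\alpha$ with $\Lambda>1$. Then fix $\sigma\le\frac1{10}$ with $\Lambda':=\Lambda(1-3\sigma)^{14}>1$.

Take $S=k$ and $g_{js}=\mathbf 1[j=s]-\alpha_s$, so that $\mu_s=1+\sigma(\phi_s-\alpha_s)$. Put $z=2+(\log R)^{-2}$. In this proof, asymptotic notation refers to $R\to\infty$ and is uniform in $L$, $D$ and the step.

**Progress on one level.** We claim that, for large $R$, every step with $n\le cB$ and every $r\in(R^{-1/2},R^{1/2}]$ satisfy

$$
Q(r):=(1-\sigma)^2r^2R^4\,G(r)\ge\Lambda'. \tag{11}
$$

*Case 1: $|r-1|\ge3\sigma$.* Every $|1-r\mu_s|$ is at least $\sigma$. Hence $G(r)\ge\sigma^2$ and $Q(r)=\Omega(R^3)$.

*Case 2: $|r-1|<3\sigma$, and $\phi_s<(1-\sigma)\alpha_s$ for some $s$.* Some $s'$ has $\phi_{s'}>\alpha_{s'}$, so $\mu_{s'}-\mu_s\ge\sigma^2\min_j\alpha_j$. One factor in the product defining $G$ is therefore $\Omega(1)$. By (4), $\nu=\Omega(R^{-4})$, so every other factor is $\Omega(R^{-4})$. Hence $Q(r)=\Omega(R^{4/k})$.

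*Case 3: $|r-1|<3\sigma$, and $\phi_j\ge(1-\sigma)\alpha_j$ for all $j$.* Summing $n_j=(h/\gamma)\phi_jp_jw_j/\alpha_j$ over $j$ gives $h/\gamma\le cB/(1-\sigma)$. Therefore

$$
\frac{\phi_1^2}{n_1}=\frac{\phi_1\alpha_1}{(h/\gamma)p_1w_1}\ge\frac{(1-\sigma)^2\alpha_1^2}{cBp_1w_1}.
$$

By (4), $\nu\ge(1-\sigma)^8\Lambda R^{-4}$. Since $G(r)\ge\nu r^2$, we get $Q(r)\ge(1-\sigma)^{10}r^4\Lambda\ge\Lambda'$. This proves (11).

**Summing over levels.** Let $m\in\mathbb Z$ satisfy $r:=hR^{-m}\in(R^{-1/2},R^{1/2}]$. For $i\ge1$,

$$
\log G(rR^i)\ge b_i:=2\log\bigl[(1-\sigma)rR^i(1-2R^{-1/2})\bigr],\qquad 0\le b_i\le3i\log R.
$$

Since $\sum_i2^{-i}=1$, $\sum_ii2^{-i}=2$ and $(z-2)\log R=o(1)$,

$$
\sum_{i\ge1}z^{-i}b_i=\log\bigl[(1-\sigma)^2r^2R^4\bigr]-o(1).
$$

If $0\le m\le L$, this identity and (10) give

$$
\begin{aligned}
\sum_{l=0}^Lz^l\log G(r_l)
&\ge z^m\Bigl[\log G(r)+\sum_{i\ge1}z^{-i}b_i-5\sum_{i\ge1}z^iR^{1/2-i}\Bigr]-\sum_{i>m}z^{m-i}b_i\\
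&\ge z^m\bigl[\log Q(r)-o(1)\bigr]-3(m+2)\log R.
\end{aligned}
$$

By (11), the last bracket is positive for large $R$. If $m>L$, every term of the sum is nonnegative. If $m<0$, (10) gives $\Gamma\le1$. Thus every step with $n\le cB$ has

$$
\Gamma\le\bar\Gamma:=3(L+2)\log R.
$$

**Comparing the exponents.** Fix $R$ large enough for the estimates above, for Lemma 1, and for $z>z_0$ and $\frac54R^{-3}\le\varepsilon$. Choose $\delta>0$ with $1+\delta<\log z/\log z_0$. Given $T$, let $L=\lfloor\log_{z_0}(T/4)\rfloor$.

Lemma 1 and (3) give part 1. For large $T$ we have $T^{1+\delta}\bar\Gamma\le z^L/3$. Choosing $D$ last, Lemma 2(2) gives part 2. ∎

**Scope of the argument.** The block dimension grows with $T$ only to obtain the high-probability bound for adaptive schedules. For predetermined schedules, Lemma 2(1) gives the same lower bound on expected losses with $B$ independent of $T$ and total dimension $O(\log T)$. In both cases the condition number $R^L$ of $H$ is polynomial in $T$.

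### B.7 Proof of Theorem 2

**Parameters.** Take $\sigma=\frac1{10}$, $\alpha=(\frac12,\frac12)$, $S=\lceil\log W\rceil$ and $g_{1s}=-g_{2s}=s/S$. Put $R=e^{\sqrt{\log W}}$ and $z=c_0\log R$, where the absolute constant $c_0$ is chosen below. Here $J=1$, so (4) gives $B\le2SDR^4$. By Lemma 1 and (3), a reweighted run reduces both expected losses by a factor of $100$ within $4\cdot3^L$ steps.

For a step of a schedule, put $\psi=S/\nu$. We always have $\psi\le2n/D$. Call the step *balanced* if $|\phi_1-\phi_2|\le\frac12$. A balanced step has $\phi_1\ge\frac14$ and $n_1/n_2=\phi_1w_1/(\phi_2w_2)\le3/W$, so

$$
\psi\le\frac{60\,n}{DW}. \tag{12}
$$

Minimizing over $r$ shows that each factor $(1-r\mu_s)^2+r^2/\psi$ in $G$ is at least $1/(1+2\psi)$. Hence every step satisfies

$$
\Gamma\le2z^L\log(1+2\psi). \tag{13}
$$

**Noisy or unbalanced steps gain little.** We claim that, for an absolute constant $C_2$ and every $L$,

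$$
\Gamma\le C_2\min(1,\psi)\quad\text{if }\psi\le1,\text{ or if the step is unbalanced and }\psi\le W. \tag{14}
$$

Put $\zeta=\min(1,\psi)$, and let $m\in\mathbb Z$ satisfy $r_m/\zeta\in(R^{-1/2},R^{1/2}]$, where $r_m=hR^{-m}$.

*Levels $l>m$.* By (10), $\log G(r_l)\ge-5\zeta R^{1/2-(l-m)}$.

*Levels $l<m$.* If $\psi>1$, each factor is at least $(0.9\sqrt R-1)^2\ge R/2$. If $\psi\le1$, each factor is at least

$$
1-2.2r_l+r_l^2/\psi\ge1+R\psi/2\ge(R/2)^\psi.
$$

In both cases $\log G(r_l)\ge\zeta\log(R/2)$.

*Level $m$.* We show that $\log G(r_m)\ge-C_1\zeta$ for an absolute constant $C_1$. If $\psi\le1$, each factor is at least $e^{-2\psi}$. If $\psi>1$ and $r_m\le\frac12$, each factor is at least $\frac15$.

In the remaining case the step is unbalanced, so the numbers $r_m\mu_s$ form an arithmetic progression with gap at least $1/(40S)$. The $i$-th nearest of them to $1$ is at distance at least $(i-1)/(80S)$. Bounding the nearest factor below by $1/(1+2W)$, the product of all factors is at least

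$$
\frac1{1+2W}\Bigl(\frac{(S-1)!}{(80S)^{S-1}}\Bigr)^2\ge\frac{(80e)^{-2S}}{3e^S}.
$$

Its $S$-th root is bounded below by a positive absolute constant, as required.

For $1\le m\le L$ and large $W$, these three bounds give

$$
\sum_lz^l\log G(r_l)\ge\zeta z^m\bigl[z^{-1}\log(R/2)-C_1-1\bigr].
$$

This is nonnegative for $c_0=1/(2C_1+2)$. If $m>L$, all terms are nonnegative. If $m\le0$, then $\Gamma\le(C_1+1)\zeta$. This proves (14).

**Part 1.** Take $L=\lfloor\log W/\log z\rfloor$, so that $W/z<z^L\le W$. Every step has $\Gamma=O(Sn/D)$:

- For a balanced step, (12) and (13) give $\Gamma\le4W\psi\le240n/D$.
- For an unbalanced step with $\psi\le W$, (14) gives $\Gamma\le2C_2n/D$.
- If $\psi>W$, then (13) and concavity give $\Gamma\le2\psi\log(1+2W)\le8Sn/D$.

By (3), halving either expected loss requires $\mathbb EU\le\frac58$. By Lemma 2(1), this takes $\Omega(Dz^L/S)$ samples. For a randomized predetermined schedule, condition on its choices and apply Jensen's inequality to obtain the same bound in expectation.

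The reweighted run uses at most $8\cdot3^LSDR^4$ samples. Since $L=O(\log W/\log\log W)$, the ratio is

$$
\Omega\Bigl(\frac{W}{zS^2R^4\,3^L}\Bigr)\ge W^{1-C/\log\log W}.
$$

**Part 2.** Suppose $n\le\sqrt WB$. For large $W$, a balanced step has $\psi\le120SR^4/\sqrt W\le1$, and every step has $\psi\le4SR^4\sqrt W\le W$. By (14), $\Gamma\le C_2$ for every $L$.

Given $T$, take $L=\lfloor\log_3(T/4)\rfloor$, so that the reweighted run has at most $T$ steps. For large $W$, $\log z/\log3>\frac13\log\log W$. Lemma 2(2) therefore applies with $T'=T^{\frac13\log\log W}$ once $T$, and then $D$, are large enough. ∎
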